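# Optimal Locally Private Estimation with Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian coordinate differential privacy (BCDP) gives each feature of a locally privatized record its own budget, and counts what the other features reveal about it. The optimal estimation error under BCDP has been unknown, even for the mean. When correlation is known only through total variation bounds, we determine the minimax error of mean estimation up to universal constants, for all budgets and sample sizes and for fully interactive protocols. The rate improves on the previous best by a factor as large as the dimension. We then show that the correlation can be learned from the users themselves. For finite-valued sensitive features and $\epsilon\le1$, a two-round protocol satisfies approximate BCDP for every population, with error governed by a semidefinite program in that population's conditional means. On finite domains, a local minimax lower bound matches this error up to $O(\log(1/\delta))$, both for means and for least squares. This gain requires both interaction and $\delta>0$.

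## 1 Introduction

Surveys and telemetry systems collect records with many features from people who may not trust the collector. Local differential privacy (LDP) protects such records by randomizing them before collection. It uses one budget for the whole record, so the most sensitive feature sets the noise level for all the others.

Consider a workplace survey that records pregnancy status, commuting time and working hours. The first feature needs the strongest protection. Separate budgets do not provide it, because working hours carry information about pregnancy. Aliakbarpour et al. (2025) introduced BCDP for this situation. The record has an overall LDP budget $\epsilon$, and inference about feature $i$, through any route, is limited by a smaller budget $\epsilon_i$. They asked whether weak correlation can be exploited for accuracy, and gave algorithms for mean estimation and least squares. To our knowledge no matching lower bound is known, and the optimal error for both tasks has remained open.

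We approach this problem through an idea that Wang, Zhang and Cummings (2026) developed for empirical risk minimization with a trusted curator. In their CorrDP framework, a feature's budget is the sensitive budget divided by a total variation (TV) distance between conditional laws. Noise is shaped feature by feature, and an unknown distance is replaced by an upper confidence bound from the same sample. This suggests two questions for the local model: (1) Does the ratio of budget to TV distance determine the optimal error? (2) How much is gained by estimating the correlation instead of bounding it in advance?

**Contributions.**

1. **Minimax Rate under TV Bounds:** We determine the minimax squared error for the mean of $d$ bounded features (Theorems 3.1 and 3.2). If $q_i$ bounds the TV dependence of the other features on feature $i$, then for $\epsilon\le1$ and large $n$ the rate is
$$\frac1n\Big(\sum_i\frac1{\epsilon_i^2}+\frac{d^2}{\epsilon^2}+d^2\max_i\frac{q_i^2}{\epsilon_i^2}\Big).$$
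2. **Correlation Estimation:** We give a two-round protocol that needs no bound on the correlation and in which each user sends one bit (Theorems 4.4 and 4.5).
3. **Instance Optimality:** At every full-support population on a finite domain, this protocol is asymptotically optimal up to $O(\log(1/\delta))$. So is its extension to least squares (Corollary 4.6 and Theorem 4.7).
4. **Separations:** Without a correlation bound, a protocol that is non-interactive or has $\delta=0$ does no better, up to constants, than applying the smallest budget to the whole record.

### 1.1 Related work

**Feature-Level Privacy.** Per-attribute privacy (Ghazi et al., 2023) and context-aware LDP (Acharya et al., 2020) vary the budget across pairs of inputs, without reference to correlation. BCDP is a local notion in the style of Pufferfish privacy (Kifer and Machanavajjhala, 2014). The closest work is Aliakbarpour et al. (2025), who proved the sufficient condition in Lemma 2.5. We prove its converse up to constants and give a mechanism that uses the resulting budgets optimally.

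**Correlation-Aware Mechanisms.** From Wang et al. (2026) we take the design principle above, but none of their theorems. Their TV distance conditions in the opposite direction from the one in BCDP. Lopuhaä-Zwakenberg and Goseling (2024) protect a sensitive feature over a confidence set of priors, with mutual information as the utility. Zhang et al. (2022) and Chen and Ohrimenko (2023) calibrate central noise to differences of conditional means, under Gaussian or translation assumptions. Our local channel is nearly linear in its input, so it needs no such assumption.

**Optimality in the Local Model.** Our channels are smoothed relatives of those of Duchi et al. (2018). The minimum-trace ellipsoid and its dual come from work on factorization mechanisms (Edmonds et al., 2020; Nikolov and Tang, 2024). Our lower bounds follow the Fisher information method of Barnes et al. (2020); see also Duchi and Rogers (2019) for large budgets. Local minimax analysis and one-step estimation under LDP appear in Duchi and Ruan (2024). None of these works treats constraints that depend on the prior.

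## 2 BCDP: setup and mechanisms

Let $\mathcal X=\prod_{i=1}^d\mathcal X_i$ with $\{-1,1\}\subseteq\mathcal X_i\subseteq[-1,1]$. Users hold independent records $X_1,\dots,X_n$ with common law $\pi$, called the prior. We write $X^{(i)}$ for feature $i$ and $X^{(-i)}$ for the other features. The budgets are $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_d)$ with $0<\epsilon_i\le\epsilon<\infty$. Set $\mathcal S=\{i:\epsilon_i<\epsilon\}$ and $\epsilon_{\min}=\min_i\epsilon_i$. Norms are Euclidean unless marked, and $c,C$ are positive universal constants.

**Definition 2.1 (Local Protocol).** A local protocol produces a transcript $T$ whose density, with respect to some fixed measure, has the form
$$p(T\mid x_1,\dots,x_n)=\prod_{u=1}^nf_u(T,x_u).$$
It is $\epsilon$-LDP if $f_u(T,x)\le e^\epsilon f_u(T,x')$ for all $u,T,x,x'$.

This covers fully interactive protocols with public coins, since $f_u$ collects the conditional densities of user $u$'s messages. We discard transcripts of density zero, so $f_u>0$.

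**Definition 2.2 (BCDP).** A protocol is $(\boldsymbol\epsilon,\delta)$-BCDP for $\pi$ if, for every user $u$, feature $i$, event $R$, and sets $A,A'$ of positive probability,
$$\mathbb P(T\in R\mid X_u^{(i)}\in A)\le e^{\epsilon_i}\,\mathbb P(T\in R\mid X_u^{(i)}\in A')+\delta .$$

For non-interactive protocols and $\delta=0$, this is the definition of Aliakbarpour et al. (2025). We also use their measure of correlation.

**Definition 2.3 (Correlation Class and Correlated Budget).** For $q\in(0,1]^d$, let $\mathcal P_q$ contain the priors such that, for all $i$ and all $A,A'$ of positive probability,
$$TV\big(\mathbb P_{X^{(-i)}\mid X^{(i)}\in A},\ \mathbb P_{X^{(-i)}\mid X^{(i)}\in A'}\big)\le q_i.$$
With $h_i(t)=\log(1+(e^t-1)/q_i)$, define
$$\epsilon_*=\min\{\epsilon,\ \min_ih_i(\epsilon_i)\},\qquad B=\min\{\epsilon_*,\epsilon_*^2\}.$$

The function $h_i$ is increasing and concave, with $h_i(0)=0$ and $h_i(t)\ge t$. For $\epsilon\le1$ we have $\epsilon_*=\Theta(\min\{\epsilon,\min_i\epsilon_i/q_i\})$, which is the ratio of budget to distance used in CorrDP.

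**Example 2.4.** Let $\epsilon=1$, with one sensitive feature of budget $\epsilon_1=0.01$. If $q_1=0.02$, then $\epsilon_*\approx0.41$. If every $q_i=1$, then $\mathcal P_q$ contains all priors and $\epsilon_*=0.01$.

### 2.1 Sine Mechanism with BCDP

**Lemma 2.5 (Aliakbarpour et al., 2025, Section 3.4).** Suppose a channel is $\eta$-LDP, and changing only feature $i$ changes output probabilities by a factor of at most $e^{c_i}$. Then for every $\pi\in\mathcal P_q$, the channel is BCDP with $\delta=0$ and budgets $c_i+\log(1+q_i(e^\eta-1))$.

The lemma allows the per-feature budgets to sum to far more than $\eta$. To exploit this, we pass a weighted sum of features through a function that is both bounded and Lipschitz.

**Definition 2.6 (Sine Mechanism).** Split $[d]$ into $G=\min\{d,\lceil\epsilon_*\rceil\}$ blocks of size at most $\ell=\lceil d/G\rceil$. Set
$$\alpha=\min\{\epsilon_*,1\}/10,\qquad w_j=\min\{\epsilon_j/(5\alpha),\ \ell^{-1/2}\}.$$
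A user with record $x$ draws independent private signs $s_j$ with means $x^{(j)}$, and independent public uniform signs $g_j$. For each block $I$, the user independently sends a sign $Y_I$ with mean $\alpha\sin(\sum_{j\in I}w_jg_js_j)$. For $j\in I$, the analyst computes
$$\hat x^{(j)}=g_jY_I/\kappa_j,\qquad\kappa_j=\alpha\sin w_j\prod_{l\in I\setminus\{j\}}\cos w_l .$$

**Theorem 2.7 (Sine Mechanism Guarantees).** The mechanism is $\epsilon$-LDP, and is $(\boldsymbol\epsilon,0)$-BCDP for every $\pi\in\mathcal P_q$. For every $x$, we have $\mathbb E\hat x=x$ and $\mathbb E(\hat x^{(j)})^2\le C(1+\epsilon_j^{-2}+d/B)$.

The proof is in Appendix A.2.

## 3 BCDP mean estimation

The goal is to estimate $\mu=\mathbb E_\pi X$. Define
$$R_n=\sum_{j=1}^d\min\Big\{1,\ \frac1n\Big(1+\frac1{\epsilon_j^2}+\frac dB\Big)\Big\}.$$

### 3.1 Algorithm and Guarantees

Every user runs the sine mechanism. The analyst averages the vectors $\hat x$ and clips each coordinate to $[-1,1]$.

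**Theorem 3.1 (Utility Guarantee).** For every $\pi$, this estimator satisfies $\mathbb E\|\hat\mu-\mu\|^2\le CR_n$. The same bound holds for the empirical mean of any fixed dataset.

This follows directly from Theorem 2.7, since the reports are independent and unbiased.

The algorithm of Aliakbarpour et al. (2025) reads its most sensitive feature from a $d$-dimensional LDP report with budget at most $\epsilon_{\min}$. That feature alone therefore has variance of order at least $d/(n\epsilon_{\min}^2)$. With $\epsilon=1$, one sensitive feature of budget $1/d$, and all $q_i=1/d$, their error is of order at least $d^3/n$ for large $n$. Theorem 3.1 gives $O(d^2/n)$.

### 3.2 Lower Bound

**Theorem 3.2 (Lower Bound for BCDP Protocols).** Suppose a local protocol is $\epsilon$-LDP, and is $(\boldsymbol\epsilon,0)$-BCDP for every $\pi\in\mathcal P_q$. For every estimator $\hat\mu(T)$, there is a product prior on $\{-1,1\}^d$, with mean $\mu\in[-\frac12,\frac12]^d$, such that $\mathbb E\|\hat\mu-\mu\|^2\ge cR_n$.

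The proof is in Appendix A.3. Its main step is a converse to Lemma 2.5. The class $\mathcal P_q$ contains priors in which one value of feature $i$ moves probability $q_i$ between two arbitrary settings of the other features. Protecting feature $i$ under all these priors forces the record-level budget down to $3\epsilon_*$.

**Corollary 3.3 (Price of Correlation).** For $\epsilon\le1$ and $n\ge\epsilon_{\min}^{-2}+d/\epsilon_*^2$, the minimax error is
$$\Theta\Big(\frac1n\Big[\sum_j\frac1{\epsilon_j^2}+\frac{d^2}{\epsilon^2}+d^2\max_j\frac{q_j^2}{\epsilon_j^2}\Big]\Big).$$

For example, if all $q_j\le1/\sqrt d$, then every feature can be protected at level $\epsilon/\sqrt d$ for a constant-factor increase over the error of plain $\epsilon$-LDP.

## 4 Estimating the correlation

Theorem 3.2 charges for every correlation in $\mathcal P_q$, even when the features are actually independent. We now estimate the correlation from some of the users and pay only for what is present.

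**Assumption 4.1.** We have $\epsilon\le1$ and $0<\delta\le1/e$. The set $\mathcal S$ is nonempty, and $\mathcal X_i$ is finite for each $i\in\mathcal S$.

We estimate $\mathbb E_\pi\phi(X)$ for a general statistic $\phi:\mathcal X\to[-1,1]^k$.

**Definition 4.2 (Leakage Set and Leakage Trace).** Let $m_{i,a}=\mathbb E_\pi[\phi(X)\mid X^{(i)}=a]$ for values $a$ of positive probability. The leakage set is
$$\mathcal K(\pi,\phi)=\Big\{\frac{m_{i,a}-m_{i,b}}{\epsilon_i}:i\in\mathcal S,\ a,b\Big\}\cup\Big\{\frac{\phi(x)-\phi(x')}{\epsilon}:x,x'\in\mathcal X\Big\}.$$
A symmetric matrix $V$ *covers* a set if $V\succeq vv^\top$ for every $v$ in the set. The leakage trace $\Gamma(\pi,\phi)$ is the minimum trace of a matrix covering $\mathcal K(\pi,\phi)$. The same definitions apply to any bounded $\phi$.

**Example 4.3.** Let $\phi(x)=x$ and let the sensitive features be binary. Write $TV(i,j)$ for the distance between the laws of $X^{(j)}$ given $X^{(i)}=1$ and given $X^{(i)}=-1$. The matrix $(4d/\epsilon^2)I$ covers the record-level vectors. Adding one rank-one matrix for each sensitive feature gives
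$$\Gamma(\pi,\phi)\le\frac{4d^2}{\epsilon^2}+4\sum_{i\in\mathcal S}\frac{1+\sum_{j\ne i}TV(i,j)^2}{\epsilon_i^2}.$$
Only pairwise distances appear, and they can be much smaller than $q_i$.

### 4.1 Algorithm and Guarantees

Set $L=\log(1/\delta)$ and $Q=(k+1)\sum_{i\in\mathcal S}|\mathcal X_i|$, and assume $n\ge2Q$. Fix $x_0\in\mathcal X$, and set
$$n_0=\Big\lfloor\frac n{2Q}\Big\rfloor,\qquad\beta=\min\Big\{\frac\delta2,\frac1n\Big\},\qquad r=\frac3{\epsilon_{\min}}\sqrt{\frac{2\log(2Q/\beta)}{n_0}} .$$

**Algorithm 1 (BCDP Estimation with In-Sample Correlation).**

1. Consider the $Q$ statistics $\mathbb 1\{x^{(i)}=a\}$ and $\mathbb 1\{x^{(i)}=a\}\phi_j(x)$, for $i\in\mathcal S$. For each such statistic $\psi$, let $n_0$ new users each send a sign with mean $\epsilon_{\min}\psi(X)/3$. Multiply the averages by $3/\epsilon_{\min}$ to obtain estimates $\hat\pi_{i,a}\in\mathbb R$ and $\hat M_{i,a}\in\mathbb R^k$.
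2. Let $\hat m_{i,a}$ be $\hat M_{i,a}/\hat\pi_{i,a}$ clipped to $[-1,1]^k$, or $0$ if $\hat\pi_{i,a}\le0$. Form $\hat{\mathcal K}$ from these vectors as in Definition 4.2, and let $\hat V$ be a minimum-trace cover of it.
3. Form the upper confidence matrix
$$W=2\hat V+\frac{8ks^2}{\epsilon_{\min}^2}I,\qquad s=\frac{2r}{\max\{r,\min_{i,a}\hat\pi_{i,a}\}}.$$
4. Each remaining user independently draws a public $g\sim N(0,(18LW)^{-1})$ and a private $\xi\sim N(0,1)$. With $D=\phi(X)-\phi(x_0)$, the user computes
$$U=\langle g,D\rangle+\xi\sqrt{\frac{\epsilon^2-D^\top W^{-1}D}{18L}}$$
and sends a sign $Y$ whose mean is $U$ clipped to $[-\epsilon/3,\epsilon/3]$.
5. Output the average $\hat\theta$ of $\phi(x_0)+18L\,WgY/\kappa$ over these users, where $\kappa=\mathbb P(|N(0,1)|\le\sqrt{2L})$.

The square root is real because $D/\epsilon\in\hat{\mathcal K}$.

**Theorem 4.4 (Privacy Guarantee).** Under Assumption 4.1, Algorithm 1 is $\epsilon$-LDP, and is $(\boldsymbol\epsilon,\delta)$-BCDP for every prior on $\mathcal X$.

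The proof is in Appendix A.4. Apart from rare clipping, the probability of each message is affine in $\phi(X)$. The message therefore depends on a sensitive feature essentially only through the conditional means $m_{i,a}$. The matrix $W$ makes $g$ nearly orthogonal to their differences.

**Theorem 4.5 (Utility Guarantee).** Under Assumption 4.1, the output is unbiased. If $\pi_{\min}:=\min_{i\in\mathcal S,a}\mathbb P(X^{(i)}=a)>0$, then
$$\mathbb E\|\hat\theta-\mathbb E_\pi\phi\|^2\le\frac{208\,L\,\Gamma(\pi,\phi)}n+\frac{CLk^2Q\log(n/\delta)}{n^2\epsilon_{\min}^4\pi_{\min}^2}.$$

Thus the error in estimating the correlation enters only at lower order. The proof is in Appendix A.5.

**Extension to Least Squares.** Write a record as $(z,y)$ with $y$ its last feature. Let $H=\mathbb E_\pi zz^\top$ and $\theta(\pi)=H^{-1}\mathbb E_\pi zy$. The influence function of $\theta$ is $\phi_\pi(z,y)=H^{-1}z(y-z^\top\theta(\pi))$.

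**Corollary 4.6 (Least Squares).** Under Assumption 4.1, fix $\lambda_0\in(0,1]$. There is a three-round protocol with the privacy guarantee of Theorem 4.4 such that, whenever $H\succeq\lambda_0I$ and $\pi_{\min}>0$,
$$\mathbb E\|\hat\theta-\theta(\pi)\|^2\le\frac{832\,L\,\Gamma(\pi,\phi_\pi)}n+O\Big(\frac{\log n}{n^2}\Big).$$
The hidden constant depends on the domain, the privacy parameters, $\lambda_0$ and $\pi_{\min}$.

The proof is in Appendix A.6.

### 4.2 Lower Bound

The next bound applies even to protocols designed for one population and required to be private only near it.

**Theorem 4.7 (Local Lower Bound).** Let $\mathcal X$ be finite, $\epsilon\le1$ and $\delta\le\epsilon_{\min}^2$. Let $\pi_0$ have full support, and let $\mathcal N$ be a neighborhood of $\pi_0$. Let $\theta:\mathcal N\to\mathbb R^k$ be continuously differentiable, with derivative $\nu\mapsto\int\phi\,d\nu$ at $\pi_0$. For any sequence of $\epsilon$-LDP protocols that are $(\boldsymbol\epsilon,\delta)$-BCDP for every $\pi\in\mathcal N$, and any estimators,
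$$\liminf_{n\to\infty}\ n\sup_{\pi\in\mathcal N}\mathbb E\|\hat\theta-\theta(\pi)\|^2\ge\frac{\Gamma(\pi_0,\phi)}{55}.$$

The proof perturbs $\pi_0$ along differences of its conditional laws. These are the directions in which BCDP limits Fisher information.

**Proposition 4.8 (Interaction Is Necessary).** In Theorem 4.7, let $\theta(\pi)=\mathbb E_\pi X$. If the protocols are non-interactive and $(\boldsymbol\epsilon,\delta)$-BCDP for every prior, then the right side can be replaced by $4d^2/(55\epsilon_{\min}^2)$.

Both results are proved in Appendix A.7.

## 5 Comparison of rates

Take $\epsilon\le1$, one binary sensitive feature, and all $q_i=q$. The table gives the order of $n$ times the squared error of the mean, for large $n$.

| Method | Error | Needs $q$ in advance |
|---|---|---|
| Uniform $\epsilon_1$-LDP | $d^2/\epsilon_1^2$ | No |
| Aliakbarpour et al. (2025) | at least $(d+d^2q^2)/\epsilon_1^2+d^2/\epsilon^2$ | Yes |
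| Sine mechanism, optimal for $\delta=0$ | $(1+d^2q^2)/\epsilon_1^2+d^2/\epsilon^2$ | Yes |
| Algorithm 1 | at most $L\,[(1+dq^2)/\epsilon_1^2+d^2/\epsilon^2]$ | No |

For a concrete separation, let $\epsilon=1$ and $\epsilon_1=1/d$, with $d\ge2$, and require privacy for all priors. Measure error over priors close to the product priors of Theorem 3.2. Protocols with $\delta=0$, and non-interactive protocols with $\delta\le d^{-2}$, have error $\Omega(d^4/n)$. Algorithm 1 has error $O(d^2\log(1/\delta)/n)$.

## 6 Discussion

When only TV bounds are available and $\delta=0$, the ratio of budget to distance determines the price of correlation. Once correlation may be estimated, the leakage trace takes its place.

Section 3 is tight up to constants in all parameters. Section 4 has three limitations. First, its bounds differ by a factor $O(\log(1/\delta))$, and the lower bound is asymptotic. Second, it requires $\epsilon\le1$ and finite-valued sensitive features. Third, its feature-level guarantee refers to the population from which users are drawn. Against an adversary with a different prior for one user, only the $\epsilon$-LDP guarantee is assured.

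## A Omitted Proofs

### A.1 Helper Lemmas

We write $\mathbf 1_x$ for the point mass at $x$. For a full-support prior $\pi$ on a finite set and a signed measure $\nu$ of total mass zero, define
$$Z_u(\nu)=\frac{\int f_u(T,\cdot)\,d\nu}{\int f_u(T,\cdot)\,d\pi}.$$

**Lemma A.1 (Van Trees Inequality for Local Protocols).** Let $(\pi_t)_{t\in[-\rho,\rho]^k}$ be a smooth family of full-support priors on a finite set, and let $\theta(t)\in\mathbb R^k$ be continuously differentiable. There is a law for $t$, depending only on $\rho$ and $k$, such that for every $\epsilon$-LDP protocol, estimator $\hat\theta$ and nonempty $J\subseteq[k]$,
$$\sum_{j\in J}\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac{\big(\sum_{j\in J}\mathbb E\,\partial_j\theta_j\big)^2}{\sum_{j\in J}\big(\sum_u\mathbb E\,Z_u(\partial_j\pi_t)^2+10/\rho^2\big)}.$$
Here $Z_u$ is computed at $\pi_t$.

*Proof.* We follow Gill and Levit (1995). Give the coordinates of $t$ independent squared-cosine densities on $[-\rho,\rho]$. Each vanishes at the endpoints and has Fisher information at most $10/\rho^2$.

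The transcript has density $\prod_u\int f_u\,d\pi_t$, so its score in direction $j$ is $\sum_uZ_u(\partial_j\pi_t)$. This score is bounded and has mean zero given $t$. For $u\ne w$, the expectation of $Z_u(\nu)Z_w(\nu)$ given $t$ is the integral of $\int p(T\mid x)\,dT=1$ against $\nu\otimes\nu\otimes\pi_t^{\otimes(n-2)}$, which is zero.

Let $S_j$ be the derivative in $t_j$ of the log joint density of $(t,T)$. We obtain $\mathbb ES_j^2\le\sum_u\mathbb EZ_u(\partial_j\pi_t)^2+10/\rho^2$. If the risk is finite, integration by parts gives $\mathbb E[(\hat\theta_j-\theta_j)S_j]=\mathbb E\,\partial_j\theta_j$. Sum over $J$ and apply Cauchy–Schwarz. ∎

**Lemma A.2 (Properties of Covers).**

(a) If $V$ covers $\mathcal K$, and every vector of $\mathcal K'$ is within distance $t$ of a vector of $\mathcal K$, then $2V+2t^2I$ covers $\mathcal K'$.

(b) For finite $\mathcal K$, the minimum trace of a cover equals $\max_\lambda(\operatorname{tr}\Sigma_\lambda^{1/2})^2$. Here $\lambda$ ranges over probability vectors on $\mathcal K$, and $\Sigma_\lambda=\sum_v\lambda_vvv^\top$.

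*Proof.* Part (a) follows from $(v+e)(v+e)^\top\preceq2vv^\top+2\|e\|^2I$.

Part (b) is a known duality (see Nikolov and Tang, 2024). For $V\succ0$, the condition $V\succeq vv^\top$ is equivalent to $v^\top V^{-1}v\le1$. By scaling, the minimum trace equals
$$\inf_{V\succ0,\ \operatorname{tr}V=1}\ \max_\lambda\ \operatorname{tr}(V^{-1}\Sigma_\lambda).$$
The objective is convex in $V$ and linear in $\lambda$, so Sion's minimax theorem exchanges the two operations. By Cauchy–Schwarz, the inner infimum is then at least $(\operatorname{tr}\Sigma_\lambda^{1/2})^2$. This value is approached by $V\propto\Sigma_\lambda^{1/2}+\eta I$ as $\eta\downarrow0$. ∎

### A.2 Proof of Theorem 2.7

Fix the public signs $g$. Given $s$, each value of $Y_I$ has probability in $[\frac{1-\alpha}2,\frac{1+\alpha}2]$. The log likelihood ratio between any two sign vectors is therefore at most
$$G\log\frac{1+\alpha}{1-\alpha}\le2.1\,\alpha G\le\epsilon_*/2.$$
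Flipping $s_j$ changes one sine by at most $2w_j$. It therefore changes output probabilities by a factor of at most $1+2\alpha w_j/(1-\alpha)\le e^{\epsilon_j/2}$. Since the $s_j$ are drawn independently, both bounds pass from $s$ to $x$.

Apply Lemma 2.5 with $\eta=\epsilon_*/2$ and $c_i=\epsilon_i/2$. The resulting budget is $\epsilon_i/2+h_i^{-1}(\epsilon_*/2)$. This is at most $\epsilon_i$, because $h_i^{-1}$ is increasing and convex, $h_i^{-1}(0)=0$, and $\epsilon_*\le h_i(\epsilon_i)$.

Expanding the sine and using the symmetry of the $g_l$ gives $\mathbb E[g_jY_I\mid s]=\kappa_js_j$. Hence $\hat x$ is unbiased. Since $\sum_{l\in I}w_l^2\le1$, we have $\prod_l\cos w_l\ge1/2$ and $\sin w_j\ge0.8w_j$. Thus
$$\mathbb E(\hat x^{(j)})^2=\kappa_j^{-2}\le6.25\max\{25/\epsilon_j^2,\ \ell/\alpha^2\}.$$
Finally, $\ell/\alpha^2\le100(1+d/B)$ both for $\epsilon_*\le1$ and for $\epsilon_*>1$. ∎

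### A.3 Proof of Theorem 3.2

**Lemma A.3 (Converse to Lemma 2.5).** Under the hypotheses of Theorem 3.2, for every $u$ and almost every $T$, the function $f=f_u(T,\cdot)$ satisfies the following on $\{-1,1\}^d$:

(a) $f(x)\le e^{\epsilon_i}f(x')$ if $x,x'$ differ only in feature $i$;

(b) $f(x)\le e^{3\epsilon_*}f(x')$ for all $x,x'$.

*Proof.* Given $X_u^{(i)}=a$, the transcript has density $\mathbb E_\pi[f\mid X^{(i)}=a]\prod_{w\ne u}\mathbb E_\pi f_w$. So for each $\pi\in\mathcal P_q$ and almost every $T$,
$$\mathbb E_\pi[f\mid X^{(i)}=a]\le e^{\epsilon_i}\,\mathbb E_\pi[f\mid X^{(i)}=-a].\tag{1}$$
We use only countably many priors, so one null set suffices. Taking feature $i$ uniform and all other features constant proves (a).

For (b), write a record as $(a,v)$, with $a$ the value of feature $i$. Fix $a,v,v'$. For $\zeta\in\{\frac12,\frac13,\dots\}$, let $P_\zeta$ be the law obtained by flipping each coordinate of $v'$ independently with probability $\zeta$. Consider
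$$\pi=(1-t)\,\mathbf 1_{-a}\otimes P_\zeta+t\,\mathbf 1_a\otimes\big((1-q_i)P_\zeta+q_i\mathbf 1_v\big).$$
The TV condition for feature $i$ holds by construction. As $t\to0$ with $\zeta$ fixed, $\pi$ tends to a product law under which both values of each feature $j\ne i$ have positive probability. The TV distance for each such $j$ therefore tends to zero. Since $q_j>0$, we have $\pi\in\mathcal P_q$ for a small enough $t>0$.

Inequality (1) for this prior does not involve $t$. Letting $\zeta\to0$ and then using (a) gives
$$(1-q_i)f(a,v')+q_if(a,v)\le e^{\epsilon_i}f(-a,v')\le e^{2\epsilon_i}f(a,v').$$
Hence $f(a,v)\le e^{h_i(2\epsilon_i)}f(a,v')$. With one more use of (a), every log ratio of $f$ is at most $h_i(2\epsilon_i)+\epsilon_i\le3h_i(\epsilon_i)$. This holds for each $i$. The log ratio is also at most $\epsilon$, which proves (b). ∎

We return to the theorem. Let $\pi_\mu$ be the product prior on $\{-1,1\}^d$ with mean $\mu\in[-\frac12,\frac12]^d$. Direct differentiation gives
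$$Z_{u,j}:=Z_u(\partial_j\pi_\mu)=\frac{\mathbb E_\mu[f_u\mid X^{(j)}=1]-\mathbb E_\mu[f_u\mid X^{(j)}=-1]}{2\,\mathbb E_\mu f_u}=\frac{\mathbb E[X_u^{(j)}\mid T]-\mu_j}{1-\mu_j^2}.$$
The first expression and Lemma A.3(a) give $|Z_{u,j}|\le(e^{\epsilon_j}-1)/2$. The second gives $|Z_{u,j}|\le2$. Hence $Z_{u,j}^2\le4\min\{1,\epsilon_j^2\}$.

The posterior of $X_u$ has density $f_u/\mathbb E_\mu f_u$ with respect to $\pi_\mu$. By Lemma A.3(b), this density lies in $[e^{-3\epsilon_*},e^{3\epsilon_*}]$. Bounding the KL divergence $K$ from $\pi_\mu$ by the largest log density and by the $\chi^2$ divergence gives
$$K\le\min\{3\epsilon_*,(e^{3\epsilon_*}-1)^2\}\le27B.$$
For any vector $w$, Hoeffding's lemma and the variational formula for KL divergence give
$$\langle w,\mathbb E[X_u\mid T]-\mu\rangle\le K+\|w\|^2/2.$$
Thus $\|\mathbb E[X_u\mid T]-\mu\|^2\le2K$, and $\sum_jZ_{u,j}^2\le\frac{16}9\cdot54B=96B$.

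Apply Lemma A.1 with $\rho=1/2$ to each coordinate separately. With $F_j=\frac1n\sum_u\mathbb EZ_{u,j}^2$, the Bayes risk is at least $\sum_j(nF_j+40)^{-1}$. The coordinate bound, and the sum bound with Jensen's inequality, show that it is at least each of
$$\sum_j\frac1{4n\min\{1,\epsilon_j^2\}+40}\qquad\text{and}\qquad\frac d{96nB/d+40}.$$
The average of these two quantities is at least $cR_n$. ∎

### A.4 Proof of Theorem 4.4

For $\eta\le1$, a sign whose mean always lies in $[-\eta/3,\eta/3]$ is $\eta$-LDP. Each user sends one sign, so the protocol is $\epsilon$-LDP, and it is $\epsilon_{\min}$-LDP for first-round users. By averaging over records, this proves BCDP for first-round users and for all features outside $\mathcal S$.

Let $E$ be the event that all $Q$ first-round estimates are within $r$ of their means. Hoeffding's inequality gives $\mathbb P(E^c)\le\beta$. We claim that on $E$, for every value $a$ with probability $\pi_{i,a}>0$,
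$$\|\hat m_{i,a}-m_{i,a}\|_\infty\le s.\tag{2}$$
This is immediate if $s=2$. Otherwise $\hat\pi_{i,a}>0$. Since $\hat M_{i,a}$ has mean $\pi_{i,a}m_{i,a}$, we have $\|\hat M_{i,a}-\hat\pi_{i,a}m_{i,a}\|_\infty\le2r$. Dividing by $\hat\pi_{i,a}$ and clipping proves (2).

Corresponding vectors of $\mathcal K(\pi,\phi)$ and $\hat{\mathcal K}$ are therefore within distance $2s\sqrt k/\epsilon_{\min}$. By Lemma A.2(a), $W$ covers $\mathcal K(\pi,\phi)$ on $E$.

Fix a second-round user, a feature $i\in\mathcal S$, and values $a,b$ of positive probability. The first round is independent of this user's record. Given the first round, the other users' reports are independent of this user's record and report. It thus suffices to fix a first round in $E$ and compare the laws of $(g,Y)$ given $X^{(i)}=a$ and $X^{(i)}=b$, with additive term $\delta/2$.

Let $\psi_a(g)=\mathbb E[Y\mid g,X^{(i)}=a]$. The conditional probabilities $p_a(y)=(1+y\psi_a)/2$ are at least $1/3$, so
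$$\sum_{y=\pm1}\big(p_a(y)-e^{\epsilon_i}p_b(y)\big)_+\le\tfrac12\big(|\psi_a-\psi_b|-\tfrac23\epsilon_i\big)_+ .\tag{3}$$
Since $\mathbb E[U\mid g,X^{(i)}=a]=\langle g,m_{i,a}-\phi(x_0)\rangle$,
$$|\psi_a-\psi_b|\le|\langle g,m_{i,a}-m_{i,b}\rangle|+\sum_{a'\in\{a,b\}}\mathbb E\big[(|U|-\epsilon/3)_+\mid g,X^{(i)}=a'\big].$$

Now average over $g$. Because $W$ covers the leakage set, the inner product is a centered Gaussian with variance at most $\epsilon_i^2/(18L)$. Given any record, $U\sim N(0,\epsilon^2/(18L))$. For $N\sim N(0,\sigma^2)$,
$$\mathbb E(|N|-\sigma\sqrt{2L})_+\le\sigma e^{-L}=\sigma\delta.$$
The expectation of (3) is therefore at most $\frac32\delta/\sqrt{18L}\le\delta/2$.

Adding $\beta\le\delta/2$ proves the BCDP inequality for single values. Averaging over $a\in A$ and $b\in A'$ proves it for sets. ∎

### A.5 Proof of Theorem 4.5

Condition on the first round. Given a record, $(g,U)$ is jointly Gaussian, and the clipping level is $\sqrt{2L}$ standard deviations of $U$. Gaussian integration by parts gives
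$$\mathbb E[gY\mid X]=\kappa\operatorname{Cov}(g,U\mid X)=\kappa(18LW)^{-1}D.$$
So each second-round term is unbiased. Also,
$$\mathbb E\|18LWgY/\kappa\|^2=18L\operatorname{tr}W/\kappa^2.$$
There are at least $n/2$ independent terms, and $\kappa\ge0.84$. Hence
$$\mathbb E\|\hat\theta-\mathbb E_\pi\phi\|^2\le52L\,\mathbb E[\operatorname{tr}W]/n.\tag{4}$$

On $E$, inequality (2) and Lemma A.2(a) give $\operatorname{tr}\hat V\le2\Gamma(\pi,\phi)+8k^2s^2/\epsilon_{\min}^2$. Therefore
$$\operatorname{tr}W\le4\Gamma(\pi,\phi)+\frac{24k^2s^2}{\epsilon_{\min}^2},\qquad s\le\frac{2r}{\max\{r,\pi_{\min}-r\}}\le\frac{4r}{\pi_{\min}}.$$
Off $E$, we still have $s\le2$, and $(4k/\epsilon_{\min}^2)I$ covers $\hat{\mathcal K}$. So $\operatorname{tr}W\le40k^2/\epsilon_{\min}^2$ there.

Finally, $\mathbb P(E^c)\le1/n$ and $r^2\le CQ\log(n/\delta)/(n\epsilon_{\min}^2)$. Substituting these bounds into (4) completes the proof. ∎

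### A.6 Proof of Corollary 4.6

Use $\lfloor n/2\rfloor$ users to estimate the entries of $H$ and $b=\mathbb E_\pi zy$ by $\epsilon_{\min}$-LDP signs, as in step 1 of Algorithm 1. Project the estimates onto the compact convex set of pairs with $H\succeq\lambda_0I$ and entries in $[-1,1]$. Call the result $(\tilde H,\tilde b)$, and set
$$\tilde\theta=\tilde H^{-1}\tilde b,\qquad\tilde\phi(z,y)=\tilde H^{-1}z(y-z^\top\tilde\theta).$$
These maps are Lipschitz on that set. So the errors of $\tilde H$, $\tilde\theta$ and $\tilde\phi$ (in supremum norm) have fourth moments $O(n^{-2})$. Moreover, $\tilde\phi$ is bounded by a constant depending only on $d$ and $\lambda_0$.

Run Algorithm 1 on the remaining users to estimate $\mathbb E_\pi\tilde\phi$, rescaling by this constant, and add $\tilde\theta$ to the result. The initial users have $\epsilon_{\min}$-LDP. For the others, Theorem 4.4 applies conditionally on the initial round.

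The conditional bias is
$$\tilde\theta+\mathbb E_\pi\tilde\phi-\theta=(I-\tilde H^{-1}H)(\tilde\theta-\theta),$$
which has mean square $O(n^{-2})$. By Lemma A.2(a), $\mathbb E\,\Gamma(\pi,\tilde\phi)\le2\Gamma(\pi,\phi_\pi)+O(1/n)$. Since $\Gamma$ is homogeneous of degree two in $\phi$, Theorem 4.5 with at least $n/2$ users gives the claim. ∎

### A.7 Proofs of Theorem 4.7 and Proposition 4.8

Each $v\in\mathcal K(\pi_0,\phi)$ equals $\int\phi\,d\nu_v$ for a signed measure of one of the forms
$$\nu_v=\frac{\pi_0(\cdot\mid X^{(i)}=a)-\pi_0(\cdot\mid X^{(i)}=b)}{\epsilon_i},\qquad\nu_v=\frac{\mathbf 1_x-\mathbf 1_{x'}}\epsilon .$$

**Information in one direction.** We show that, with $Z_u$ computed at a prior $\pi$,
$$\mathbb E_\pi Z_u(\nu_v)^2\le55+o(1)\quad\text{as }\pi\to\pi_0,\tag{5}$$
uniformly in $n$, $u$ and the protocol. For the second form, LDP gives $|Z_u(\nu_v)|\le(e^\epsilon-1)/\epsilon\le e-1$.

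For the first form, let $\Lambda_a=\mathbb E_\pi[f_u\mid X^{(i)}=a]/\mathbb E_\pi f_u$. This is the likelihood ratio of the transcript given $X_u^{(i)}=a$ against its unconditional law. LDP gives $\Lambda_a\le e$, and BCDP gives $\mathbb E_\pi(\Lambda_a-e^{\epsilon_i}\Lambda_b)_+\le\delta$. When $\Lambda_a\ge\Lambda_b$,
$$\Lambda_a-\Lambda_b\le e(e-1)\epsilon_i+(\Lambda_a-e^{\epsilon_i}\Lambda_b)_+ .$$
Square this inequality and treat the opposite case symmetrically. Since $\delta\le\epsilon_i^2$,
$$\mathbb E_\pi(\Lambda_a-\Lambda_b)^2\le2e^2(e-1)^2\epsilon_i^2+4e\delta\le55\epsilon_i^2.\tag{6}$$
Now $(\Lambda_a-\Lambda_b)/\epsilon_i=Z_u(\nu_v^\pi)$, where $\nu_v^\pi$ is defined like $\nu_v$ with $\pi$ in place of $\pi_0$. We have $|Z_u(\nu_v)-Z_u(\nu_v^\pi)|\le e\|\nu_v-\nu_v^\pi\|_1$, which tends to zero. This proves (5).

**The hard family.** By Lemma A.2(b), choose $\lambda$ with $\operatorname{tr}\Sigma_\lambda^{1/2}=\sqrt{\Gamma(\pi_0,\phi)}$. Let $A$ be the pseudoinverse of $\Sigma_\lambda^{1/2}$, and define
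$$\pi_t=\pi_0+\sum_v\lambda_v\langle t,Av\rangle\,\nu_v,\qquad t\in[-\rho,\rho]^k.$$
For small $\rho$, these are full-support priors in $\mathcal N$. At $t=0$,
$$\sum_j\partial_j\theta_j(\pi_t)=\sum_v\lambda_v\langle Av,v\rangle=\operatorname{tr}\Sigma_\lambda^{1/2}.$$
The matrix with columns $\sqrt{\lambda_v}Av$ has operator norm at most one, because $A\Sigma_\lambda A\preceq I$. Hence
$$\sum_jZ_u(\partial_j\pi_t)^2=\Big\|\sum_v\lambda_vAv\,Z_u(\nu_v)\Big\|^2\le\sum_v\lambda_vZ_u(\nu_v)^2.$$
Lemma A.1 with $J=[k]$, together with (5), now gives
$$\sup_{\pi\in\mathcal N}\mathbb E\|\hat\theta-\theta(\pi)\|^2\ge\frac{(\operatorname{tr}\Sigma_\lambda^{1/2})^2-o(1)}{n(55+o(1))+10k/\rho^2},$$
where $o(1)\to0$ as $\rho\to0$, uniformly in $n$. Multiply by $n$, let $n\to\infty$, and then let $\rho\to0$. This proves Theorem 4.7.

**Non-interactive protocols.** Fix $x\in\{-1,1\}^d$, and apply BCDP to the uniform prior on $\{x,-x\}$ and a feature of budget $\epsilon_{\min}$. That feature determines the record. So the joint laws of the public coins and user $u$'s message, given $X_u=x$ and given $X_u=-x$, are $(\epsilon_{\min},\delta)$-indistinguishable.

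Without interaction, these two laws do not depend on the prior. Given the coins, the other messages are independent of user $u$'s record and message. The same indistinguishability therefore holds for the whole transcript under every prior.

The argument for (6) now proves (5) for $\nu_x=(\mathbf 1_x-\mathbf 1_{-x})/\epsilon_{\min}$, which corresponds to $v=2x/\epsilon_{\min}$. Build the hard family from these directions with uniform $\lambda$. Then $\Sigma_\lambda=4I/\epsilon_{\min}^2$, so $(\operatorname{tr}\Sigma_\lambda^{1/2})^2=4d^2/\epsilon_{\min}^2$. This proves Proposition 4.8. ∎
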